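# Leakage Equals Dropout: The Limits of Multi-Round Secure Aggregation under Collusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Secure aggregation protects the users of federated learning (FL) from a server that colludes with other users, but only within one round. Batch partitioning, due to So, Ali, Güler, Jiao and Avestimehr, protects them over any number of rounds. Under random dropouts, however, its participation decays exponentially in the number of colluders it must resist. We determine how far this can be improved. Suppose that each of $N$ users drops out of each round with probability $p$, and that a server with $s$ colluders may explain at most a fraction $\lambda$ of the variance of any other user's model. Over all adaptive schemes with real aggregation weights, the largest effective number of participants per round is
$$N\max\{0,\,1-p/\lambda\}+o(N)$$
whenever $s\to\infty$ and $s=o(N)$. The dropout rate is therefore the exact floor on long-term leakage. A scheme that averages $C$ participants per round cannot stay below this floor against $\mathrm{polylog}(N/C)$ colluders. We also construct an unweighted selection scheme within a factor $O(\log s)$ of the floor.

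## 1 Introduction

In FL, a server trains a model by repeatedly combining updates that users compute on their own data. Secure aggregation lets the server obtain the sum of these updates and nothing else. The standard protocols tolerate both users who drop out and users who collude with the server (Bonawitz et al. 2017).

So et al. (2023) observed that this guarantee does not survive repetition. The set of participants changes between rounds, so the server accumulates linear equations that eventually determine the individual models. Their remedy, Multi-RoundSecAgg, splits the users into batches of size $T$ that are always selected together.

That remedy is expensive when users may collude. A batch must be larger than the coalition, and it is available with probability only $(1-p)^T$. So et al. show that batches are necessary under their privacy definition, which requires groups of equal coefficients in every recoverable sum. This leaves open what is possible if we ask only that individual models be hard to estimate.

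**Contributions.** We answer this question as follows.

1. We find the asymptotically exact trade-off between leakage and participation (Theorem 1). The converse covers every adaptive scheme and uses a number of colluders that does not depend on $N$.
2. We attain the trade-off with an unbiased weighted scheme that tolerates a linear number of colluders. At linear participation, batch partitioning tolerates a constant number.
3. We show that the floor persists when few users participate (Theorem 2). For $\lambda<p$, participation is at most $N\exp(-s^{1/2-o(1)})$.
4. We give a scheme that uses only plain sums, has linear participation, and leaks $O(p\log s)$ (Theorem 3).

## 2 Related Work

The closest work is So et al. (2023), whose dropout model and static-model assumption we adopt. They also formulate a weaker privacy notion, which counts the nonzero coefficients of a recoverable sum and is studied by Deer, Ali and Avestimehr (2022). As So et al. point out, that notion allows one coefficient to dominate the others. Our metric measures this domination. Liu, Lin and Liu (2023) adapt batching to a changing user population.

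Dekker, Erkin and Conti (2025) study exact reconstruction by colluders from repeated sums in a peer-to-peer network. Elkordy et al. (2023) give upper bounds on the mutual information leaked by secure aggregation, which grow with the number of rounds. Capacity results with dropouts and collusion (Zhao and Sun 2022; Zhu, Wan and Caire 2026) concern the communication and randomness needed for one sum. To our knowledge, no earlier result shows that dropouts and collusion together force a constant leakage on every multi-round scheme with non-negligible participation.

Our converse is a statement about random coordinate restrictions of a subspace. Known results of this kind assume incoherence, both for invertibility (Tropp 2008; Chrétien and Darses 2012) and for the limiting spectrum (Haikin, Zamir and Gavish 2017; Kunisky 2023). Privacy does not imply incoherence: duplicating every user preserves privacy and creates identical frame vectors. We use instead a potential that is updated one coordinate at a time against a moving barrier. This is in the spirit of Batson, Spielman and Srivastava (2012) and of the method of characteristics for random matrices (von Soosten and Warzel 2019). Choosing weights according to which workers respond is familiar from gradient coding (Tandon et al. 2017).

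## 3 System Model

### 3.1 Aggregation with Dropouts

There are $N$ users with local models $x_1,\dots,x_N$. In round $t=0,1,\dots$, each user drops out with probability $p\in(0,1)$, independently of the other users and of the past. We write $q=1-p$ and denote the available set by $U^{(t)}$.

A *scheme* chooses a weight vector $w^{(t)}\in\mathbb R^N$ supported on $U^{(t)}$, using the availability history and its own randomness. The server then learns $\sum_i w^{(t)}_i x_i$. A scheme is *unweighted* if all weights are $0$ or $1$, as in So et al. Weighted sums need no new primitive, since users can scale their inputs before secure aggregation.

**Threat Model.** The server is honest but curious, knows the weights, and learns the models of up to $s$ colluding users, where $1\le s<N$. As in So et al., the local models are constant across rounds and no noise is added. After $J$ rounds the server can compute $\sum_i v_ix_i$ for every $v$ in
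$$V^{(J)}=\mathrm{span}\{w^{(0)},\dots,w^{(J-1)}\}.$$

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $v_S$ for the restriction of $v$ to $S$, and $y_+=\max\{y,0\}$. For a subspace $V\subseteq\mathbb R^N$, let $V_U$ consist of the vectors of $V$ supported on $U$. The orthogonal projectors onto $V$ and $V_U$ are $\Pi$ and $P_U$.

### 3.2 Key Metrics

1. **Multi-round Leakage.** The leakage of user $i$ against $s$ colluders is
$$\ell_i(V)=\max_{S\subseteq[N]\setminus\{i\},\ |S|\le s}\ \ \sup_{v\in V}\ \frac{v_i^2}{\|v_{S^c}\|^2},\tag{1}$$
with $0/0=0$. A scheme is *$(s,\lambda)$-private* if, almost surely, $\ell_i(V^{(J)})\le\lambda$ for all $i$ and $J$.

2. **Average Aggregation Cardinality.** The effective number of users in a weighted sum is $n(w)=\langle\mathbf 1,w\rangle^2/\|w\|^2$, with $n(0)=0$ (Kish 1965). A weighted mean reduces independent noise as much as a plain mean of $n(w)$ terms does. We set
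$$C_J=\frac1J\sum_{t<J}\mathbb E\,n(w^{(t)}),\qquad C=\liminf_{J\to\infty}C_J.$$
For unweighted schemes, $n(w)$ counts the participants, and $C$ is the metric of So et al.

**Remark 1** (Meaning of Leakage). Suppose that the models are independent, with a common known mean and covariance. After removing the colluders' terms, the server holds $\sum_{k\notin S}v_kx_k$. The ratio in (1) is the fraction of the variance of $x_i$ that this sum explains. For Gaussian models, no estimator explains more than $\ell_i(V)$. The weaker notion of So et al. with $T=s+2$ says exactly that $\ell_i(V)<1$ for all $i$.

### 3.3 Baseline Scheme

Batch partitioning with $K<N$ selected users eventually reveals every batch sum. Its leakage is then $1/(T-s)$ for $s<T$, and $1$ otherwise. Since it uses only fully available batches, $(s,\lambda)$-privacy with $\lambda<1$ forces
$$C\le Nq^{\,s+1/\lambda}.\tag{2}$$

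## 4 Proposed Schemes

Both schemes fix a subspace before training and use only weight vectors from it. Their privacy therefore holds for any number of rounds.

**Projected Aggregation.** This scheme has two components.

- **Component 1 (A subspace for privacy).** Choose $R$ slightly below $\lambda$. Let $V$ be spanned by $\mathbf 1$ and $\lfloor RN\rfloor$ independent standard Gaussian vectors.
- **Component 2 (Projection for fairness).** Let $\bar P=\mathbb E_U P_U$. This operator is invertible on $V$, because $U=[N]$ has positive probability. Let $z\in V$ solve $\bar Pz=\mathbf 1$. When the available set is $U$, use $w=P_Uz$.

Individual weights may be negative, but $\mathbb E w=\mathbf 1$. Each aggregate is thus an unbiased estimate of the sum over all users.

**Zero-Sum Selection.** Split the users into $8k$ batches of size $\lfloor 1/(4p)\rfloor$, which may be far smaller than the coalition. Give each batch a random label in $\{\pm1\}^m$, where $m=\Theta(k/\log k)$. In each round, select $2k$ available batches whose labels sum to zero, and skip the round if there are none.

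## 5 Theoretical Results

### 5.1 The Optimal Trade-off

Let $C^*(N,p,s,\lambda)$ be the supremum of $C$ over all $(s,\lambda)$-private schemes.

**Theorem 1.** *For all $p,\lambda\in(0,1)$ and $\varepsilon>0$, there are $s_0$ and $\sigma>0$ such that, whenever $s_0\le s\le\sigma N$,*
$$\left|\frac{C^*(N,p,s,\lambda)}{N}-\Big(1-\frac p\lambda\Big)_+\right|\le\varepsilon.$$
*The upper bound on $C^*$ holds for all $s\ge s_0$. For $\lambda>p$ and large $N$, Projected Aggregation attains the lower bound for all $s\le\sigma N$.*

The two bounds are proved in Appendices C and D.

**Example 1.** Take $p=0.1$, $\lambda=0.2$ and $s=100$. By (2), batch partitioning has $C<2\cdot10^{-5}N$. Projected Aggregation achieves $C\ge(1/2-o(1))N$, and the constant $1/2$ becomes optimal as $s$ grows.

### 5.2 Leakage Below the Dropout Rate

Cross-device FL often has $C\ll N$, where an error of $\varepsilon N$ is too coarse. The next result covers this regime. It also bounds the number of rounds needed and counts the affected users.

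**Theorem 2.** *Let $0<\lambda<p<1$ and $0<\alpha<1/2$. There are $\kappa>0$ and $s_0$, depending only on $p,\lambda,\alpha$, for which the following holds when $s\ge s_0$. Consider any scheme with at most $K$ nonzero weights per round, and let $Z_J$ be the number of users with $\ell_i(V^{(J)})>\lambda$. Then*
$$C_J\le\frac{NK}{J}+\frac{2}{p-\lambda}\Big(\mathbb E Z_J+Ne^{-\kappa s^\alpha}\Big).$$

The proof is in Appendix C.

**Remark 2** (Size of the Coalition). Suppose that $C_J\ge K/2$ at $J=4N$. Then some $s=O(\log^{1/\alpha}(2N/K))$ gives $\mathbb EZ_J\ge(p-\lambda)K/16$. Batch partitioning achieves vanishing leakage against a small multiple of $\log(N/K)$ colluders as $N/K\to\infty$. The optimal power of the logarithm thus lies between $1$ and $2$.

**Remark 3** (Scope of the Converse). Definition (1) takes the worst coalition, which may depend on the target and on the weights used. The theorems do not assert that a random coalition succeeds. They also concern static models, which is the case a worst-case guarantee must cover.

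### 5.3 Unweighted Selection

**Theorem 3.** *Let $p\le1/4$ and $s\ge2$. There is $N_0=O(p^{-1}s\log^2s)$ such that, for every multiple $N$ of $N_0$, some unweighted scheme is $(s,O(p\log s))$-private and has $C\ge N/5$. For $N=N_0$, every round that is not skipped uses exactly $N/4$ users. The implied constants are absolute.*

The proof is in Appendix E. It is an existence result, and we do not give an efficient algorithm for finding the zero-sum batches.

## 6 Conclusion

Against a large constant number of colluders, an effective participation rate $C/N$ costs a leakage of about $p/(1-C/N)$. Weighted aggregation pays essentially no more than this, even against a small linear number of colluders. Two gaps remain. One is the power of the logarithm in Remark 2. The other is whether unweighted schemes must lose a factor that grows with $s$.

---

**Organization.** Appendix A turns privacy into linear identities, called certificates, and shows how to move a certificate away from one user. Appendix B moves the certificates away from a whole random set. Appendix C deduces the converse bounds. Appendices D and E analyze the two schemes.

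## A Certificates of Privacy

Fix a subspace $V$ and $\lambda\in(0,1)$, and put $\rho=\lambda/(1-\lambda)$. Call user $i$ *protected* if $\ell_i(V)\le\lambda$, and let $f_i(v)=v_i$. We add a virtual user $0$, regarded as protected, with $f_0(v)=\sqrt{\rho/N}\,\langle\mathbf 1,v\rangle$.

A *certificate* for $i\in\{0,\dots,N\}$ is a vector $c\in\mathbb R^N$ with $c_i=0$ and $\langle c,v\rangle=f_i(v)$ for all $v\in V$. By convention, coordinate $0$ of any vector is zero.

**Lemma 1.** *Every protected user has a certificate with $\|c\|^2\le\rho$ and $\|c\|_\infty^2\le\rho/s$.*

*Proof.* For $i=0$, take $c=\sqrt{\rho/N}\,\mathbf 1$. For $i\ge1$, let $\mathcal K$ be the compact convex set of vectors that satisfy the two norm bounds and have $c_i=0$.

Given $v\in V$, let $S$ index its $s$ entries of largest modulus outside $i$, and let $\mu$ be the smallest of these moduli. Let $u$ be $v$ with the entries in $S\cup\{i\}$ set to zero. By (1), $|v_i|\le\sqrt\rho\,\|u\|$.

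If $\mu\ge\|u\|/\sqrt s$, take $c=\sqrt{\rho/s}\,\mathrm{sign}(v)$ on $S$ and zero elsewhere. Otherwise take $c=\sqrt\rho\,u/\|u\|$. In both cases $c\in\mathcal K$ and $\langle c,v\rangle\ge\sqrt\rho\,\|u\|\ge v_i$. Hence no $v\in V$ strictly separates $\Pi e_i$ from $\Pi\mathcal K$, so $\Pi e_i\in\Pi\mathcal K$. ∎

Fix an even integer $r\ge4$. For costs $\omega\in[1,\infty]^N$ and $\tau>0$, define
$$\Psi(c)=\|c\|_\omega^2+\tau\|c\|_r^r,\qquad\|c\|_\omega^2=\sum_k\omega_kc_k^2,$$
where $\infty\cdot0=0$. Let $F_i$ be the minimum of $\Psi$ over the certificates for $i$, or $\infty$ if there are none. The second term of $\Psi$ keeps optimal certificates spread out, so that changing one cost has a small effect.

**Lemma 2.** *For every $B\ge1$ there are $M,\tau_1\ge1$, depending only on $B$ and $r$, with the following property. Suppose that $\tau\ge\tau_1$, $j\in[N]\setminus\{i\}$, $\omega_j=1$, $F_i\le B$ and $F_j\le R\le B$. Let $c$ attain $F_i$, and put $E=\tau\|c\|_r^r$. Let $\Delta\ge0$ be the increase in $F_i$ when $\omega_j$ is raised to $\Lambda\in(1,\infty]$, and put*
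$$h=\frac1{1+R}+\frac1{\Lambda-1}.$$
*Then*
$$h\Delta\le c_j^2\big(1+M\sqrt E+M\tau^{-1/r}\big)+M\tau c_j^r,\qquad \Delta\le M\tau^{-1/(r-1)}.\tag{3}$$

*Proof.* Implied constants depend only on $B$ and $r$. Choose $\tau_1$ so that $\zeta=(B/\tau)^{1/r}\le1/2$. Let $d$ attain $F_j$. Then $\|c\|_r,\|d\|_r\le\zeta$.

Let $c'$ be $c$ with entry $j$ set to zero, and let $d'$ be $d$ with entry $i$ set to zero. For $v\in V$ we have $v_j=\langle d',v\rangle+d_i(\langle c',v\rangle+c_jv_j)$. Hence
$$g=\frac{d'+d_ic'}{1-d_ic_j}$$
is a certificate for $j$ with $g_i=g_j=0$. Since $|d_i|,|c_j|\le\zeta$, the triangle inequality gives
$$\|g\|_\omega^2\le R+O(\zeta),\qquad\tau\|g\|_r^r=O(1).$$

For every real $x$, the vector $c+x(g-e_j)$ is a certificate for $i$. The polynomial $\psi(x)=\Psi(c+x(g-e_j))$ therefore has $\psi'(0)=0$, which reads
$$2c_j+r\tau c_j^{r-1}=2\sum_k\omega_kc_kg_k+r\tau\sum_kc_k^{r-1}g_k.$$
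The right side is $O(1)$ by Hölder's inequality. The two terms on the left have the same sign, so
$$|c_j|=O(\tau^{-1/(r-1)}).\tag{4}$$

Now take $x=yc_j$ with $y\in[0,1]$, and expand $\psi(x)-\psi(0)$. The linear terms cancel, and three contributions remain.

- The quadratic part of $\Psi$ contributes $x^2(1+\|g\|_\omega^2)$.
- Coordinate $j$ of the $r$-th power part contributes at most $\binom r2\tau c_j^{r-2}x^2$, by Taylor's theorem.
- The other coordinates contribute $\sum_{l=2}^r\binom rl x^l\,\tau\sum_{k\ne j}c_k^{r-l}g_k^l$. By Hölder's inequality, term $l$ is $O(|x|^lE^{1-l/r})$. As $r\ge4$, $E\le B$ and $|x|\le\zeta$, the total is $x^2\,O(\sqrt E+\zeta)$.

Raising $\omega_j$ adds a further $(\Lambda-1)(1-y)^2c_j^2$ to the cost of this certificate. Thus
$$\Delta\le c_j^2\big[(1+R)y^2+(\Lambda-1)(1-y)^2\big]+y^2\,O\big(c_j^2(\sqrt E+\zeta)+\tau c_j^r\big).$$
Choose $y=1/((1+R)h)$. The bracket then equals $1/h$, and $hy^2\le1$. This proves the first bound in (3). The second follows from the first, from (4), and from $h\ge1/(1+B)$. ∎

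## B Moving Certificates Away from a Random Set

**Proposition 1.** *Fix $\lambda,p'\in(0,1)$, $\alpha\in(0,1/2)$, $\beta\in[0,1)$ and $a>\rho$ with*
$$\frac{a}{1+a}(1-\beta)<p'.\tag{5}$$
*There are $\kappa,s_0,B>0$, depending only on these parameters, such that the following holds for all $s_0\le s<N$ and all $V$. Let $U$ omit each user independently with probability $p'$. Then $U$ can be coupled with a random set $A\subseteq U$ so that:*

*(a) $\Pr[i\in U\setminus A]\le e^{-\kappa s^\alpha}$ for every protected $i\in[N]$.*

*(b) With probability at least $1-e^{-\kappa s^\alpha}$, every $v\in V$ satisfies*
$$\langle\mathbf 1,v\rangle^2\le\frac N\rho\big(a\beta\|v\|^2+B\|v_{A^c}\|^2\big).$$

*(c) If $\beta=0$, then $V_A=\{0\}$.*

*Proof.* In this proof, $t$ is an auxiliary continuous time, unrelated to the training rounds.

**First Part (The process).** Put $R(t)=ae^t$ and $\Lambda(t)=e^t/\beta$, with $\Lambda=\infty$ if $\beta=0$. Give each user in $[N]$ an independent clock that rings at most once, with hazard rate
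$$h(t)=\frac1{1+R(t)}+\frac1{\Lambda(t)-1}.$$
Integrating $h$ shows that a clock has not rung by time $t$ with probability
$$\frac{a+e^{-t}}{1+a}\cdot\frac{1-\beta}{1-\beta e^{-t}}.$$
By (5), this equals $p'$ at some finite time $t_*$. We realize $U$ as the set of users whose clocks ring by $t_*$.

Choose an even $r\ge4$ with $(r-2)/(2r-2)\ge\alpha$. Set $B=\max\{1,ae^{t_*}\}$, take $M$ and $\tau_1$ from Lemma 2, and put
$$\gamma=\frac{a-\rho}4,\qquad L=M+\frac{M^2B^2}{2\gamma},\qquad\tau(t)=\gamma\rho^{-r/2}s^{r/2-1}e^{-Lt}.$$
Take $s_0$ so large that $\tau(t_*)\ge\tau_1$ and $MB\,\tau(t_*)^{-1/r}\le\gamma/2$.

Start with $A_0=\emptyset$. At time $t$, users in $A_t$ have cost $\Lambda(t)$ and all others have cost $1$. Together with $\tau(t)$, these costs define $F_i(t)$. When the clock of $j$ rings, we add $j$ to $A_t$ if $F_j(t)\le R(t)$, and otherwise do nothing. Let $A=A_{t_*}$.

**Second Part (Protected users stay below the barrier).** We claim that every protected $i$, including $i=0$, satisfies
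$$\Pr\big[F_i(t)>R(t)\text{ for some }t\le t_*\big]\le e^{-\kappa s^\alpha}.\tag{6}$$
By Lemma 1,
$$F_i(0)\le\rho+\tau(0)\rho(\rho/s)^{r/2-1}=\rho+\gamma.$$

Consider a time before the barrier is first crossed, so that $F_i\le B$. Let $c$ attain $F_i$, and let $E=\tau\|c\|_r^r$. Between rings, $F_i$ is locally Lipschitz, because each finite coefficient of $\Psi$ changes at a bounded exponential rate. Keeping $c$ as a trial certificate gives, for almost every $t$,
$$\dot F_i\le\sum_{k\in A_t}\omega_kc_k^2-LE.\tag{7}$$

Call $j$ eligible if its clock has not rung and $F_j(t)\le R(t)$. Let $\Delta_j$ be the jump in $F_i$ caused by adding $j$. We have $\Delta_i=0$, since $F_i$ does not depend on $\omega_i$. Summing (3) over eligible users gives
$$\sum_jh\Delta_j\le\sum_{j\notin A_t}c_j^2+MB\sqrt E+MB\tau^{-1/r}+ME.\tag{8}$$
In particular, this sum is at most $M'=B+3MB^2$.

The sums on the right of (7) and (8) add up to $\|c\|_\omega^2\le F_i$. Also $MB\sqrt E\le\gamma/2+(L-M)E$, by the choice of $L$. Therefore
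$$\dot F_i+\sum_jh\Delta_j\le F_i+\gamma.\tag{9}$$

Every jump is at most $\eta=M\tau(t_*)^{-1/(r-1)}=O(s^{-\alpha})$. Put
$$\theta=\frac{\min\{1,\gamma/M'\}}{\eta},\qquad Y_t=\exp\big(\theta e^{-t}(F_i(t)+2\gamma)\big).$$
Since $e^x-1\le x+x^2$ on $[0,1]$, the drift of $Y_t$ is at most
$$Y_t\,\theta e^{-t}\Big(\dot F_i-F_i-2\gamma+(1+\theta\eta)\sum_jh\Delta_j\Big).$$
This is nonpositive by (9) and $\theta\eta M'\le\gamma$. Hence $Y$, stopped at the first crossing or at $t_*$, is a bounded supermartingale. It starts at no more than $e^{\theta(\rho+3\gamma)}$. At a crossing it is at least $e^{\theta a}=e^{\theta(\rho+4\gamma)}$. A crossing thus has probability at most $e^{-\theta\gamma}$, which proves (6).

**Third Part (Consequences).** A user in $U\setminus A$ was above the barrier when its clock rang. So (6) gives (a).

For (b), suppose that $F_0(t_*)\le ae^{t_*}$, and let $c$ attain $F_0(t_*)$. By the Cauchy–Schwarz inequality,
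$$\frac\rho N\langle\mathbf 1,v\rangle^2=\langle c,v\rangle^2\le ae^{t_*}\sum_k\frac{v_k^2}{\omega_k}\le a\beta\|v_A\|^2+B\|v_{A^c}\|^2.$$

For (c), suppose that $0\ne v\in V_A$. Among the users in the support of $v$, let $j$ be the last one added to $A$. When it was added, $j$ had a certificate $c$ of finite cost. Since $\Lambda=\infty$, this certificate vanishes on all users added earlier, and it also vanishes at $j$. Then $v_j=\langle c,v\rangle=0$, a contradiction. ∎

## C The Converse: Upper Bound in Theorem 1 and Proof of Theorem 2

Let $U$ be the available set of one round, and put $\Phi(V)=\mathbb E\|P_U\mathbf 1\|^2$. Every $w\in V_U$ has $n(w)\le\|P_U\mathbf 1\|^2$.

The dimension of $V^{(t)}$ increases in at most $N$ rounds. In every other round, $w^{(t)}$ lies in $V^{(t)}$ and is supported on $U^{(t)}$, which is independent of $V^{(t)}$. A scheme with at most $K$ nonzero weights per round therefore satisfies
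$$C_J\le\frac{NK}J+\frac1J\sum_{t<J}\mathbb E\,\Phi(V^{(t)}).\tag{10}$$

*Proof of the upper bound in Theorem 1.* By (10) with $K=N$, it suffices to bound $\Phi(V)$ when all users are protected. Choose $\beta$ slightly above $(1-p/\lambda)_+$, and then $a$ slightly above $\rho$, so that (5) holds with $p'=p$ and
$$a\beta/\rho\le(1-p/\lambda)_++\varepsilon/2.$$
Apply Proposition 1 with $\alpha=1/3$, and write $\delta=e^{-\kappa s^{1/3}}$.

The vector $P_U\mathbf 1$ could concentrate on the small set $U\setminus A$, so we work with a polynomial substitute. Let $D_U$ be the coordinate projector onto $U$, and let $Q=\Pi D_U\Pi$. For an integer $k\ge1$, put $v=Q^k\mathbf 1\in V$ and $x=\langle\mathbf 1,v\rangle$. We have $0\preceq Q\preceq I$, and $Q$ is the identity on $V_U$. Hence
$$\|P_U\mathbf 1\|^2\le x\le N,\qquad\|v\|^2\le x,\qquad\|v_{U^c}\|^2=\mathbf 1^\top Q^{2k}(I-Q)\mathbf 1\le\frac N{2k}.$$

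Each $v_i$ is a polynomial of degree at most $k$ in independent Bernoulli$(q)$ variables. For such polynomials, Bonami's lemma gives $(\mathbb Ev_i^4)^{1/2}\le H\,\mathbb Ev_i^2$, where $H$ depends only on $p$ and $k$ (O'Donnell 2014, Section 9.1). By Cauchy–Schwarz and (a),
$$\mathbb E\|v_{U\setminus A}\|^2\le\sum_i(\mathbb Ev_i^4)^{1/2}\sqrt\delta\le HN\sqrt\delta.$$

On the event in (b), $x^2\le(a\beta/\rho)Nx+(BN/\rho)\|v_{A^c}\|^2$. This implies $x\le(a\beta/\rho)N+\sqrt{BN/\rho}\,\|v_{A^c}\|$. Off that event we use $x\le N$. Taking expectations,
$$\frac{\Phi(V)}N\le\frac{a\beta}\rho+\delta+\sqrt{\frac B\rho\Big(\frac1{2k}+H\sqrt\delta\Big)}.$$
Choose $k$ large, and then $s_0$ large, so that the last two terms total at most $\varepsilon/2$. Neither choice depends on $N$. ∎

*Proof of Theorem 2.* Let $V$ have $Z$ unprotected users. Let $U_y$ contain each user independently with probability $y$, and put $\phi(y)=\mathbb E\dim V_{U_y}$.

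Apply Proposition 1 with $\beta=0$, $p'=(p+\lambda)/2$, and $a$ close enough to $\rho$ for (5) to hold. Removing one user from a set $W$ lowers $\dim V_W$ by at most one. So (a) and (c) give
$$\phi(1-p')\le\mathbb E|U_{1-p'}\setminus A|\le Z+Ne^{-\kappa s^\alpha}.$$

We next use the derivative identity behind the area theorem for erasure channels (Ashikhmin, Kramer and ten Brink 2004). Let $\mathrm{supp}\,V_W$ be the union of the supports of the vectors in $V_W$. Differentiating in each user's inclusion probability gives
$$\phi'(y)=\sum_j\mathbb E\big[\dim V_{U_y\cup\{j\}}-\dim V_{U_y\setminus\{j\}}\big]=\sum_j\Pr\big[j\in\mathrm{supp}\,V_{U_y\cup\{j\}}\big].$$
For $y\ge q$, monotonicity shows that this is at least $\mathbb E|\mathrm{supp}\,V_{U_q}|\ge\Phi(V)$. Integrating over $[q,1-p']$ yields
$$\Phi(V)\le\frac2{p-\lambda}\big(Z+Ne^{-\kappa s^\alpha}\big).$$
Substitute this into (10), and use $Z_t\le Z_J$ for $t\le J$. ∎

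## D Guarantees of Projected Aggregation: Lower Bound in Theorem 1

Assume $\lambda>p$, since otherwise there is nothing to prove. Choose $\delta>0$ so small that $R_-=\lambda-2\delta$ satisfies $R_->p$ and $p/R_-\le p/\lambda+\varepsilon/2$. Run Component 1 with $R=\lambda-\delta$. Write $D=U^c$ for the set of dropped users.

**Lemma 3.** *There are $\sigma,b>0$ such that, with probability $1-o(1)$ over $V$:*

*(i) $R_-I\preceq\Pi_{SS}\preceq\lambda I$ for all $S$ with $|S|\le2\sigma N$;*

*(ii) $\Pr_U[\Pi_{DD}\succeq bI]\ge1-e^{-bN}$.*

*Proof.* Let $m=\lfloor RN\rfloor$. The space $V$ is the sum of $\mathrm{span}(\mathbf 1)$ and a uniformly random $m$-dimensional subspace of $\mathbf 1^\perp$. The squared projection of a fixed unit vector of $\mathbf 1^\perp$ onto the latter is within $\delta/4$ of $R$, except with probability $e^{-\Omega(N)}$ (Dasgupta and Gupta 2003).

A unit vector $u$ with at most $2\sigma N$ nonzero entries has $\langle u,\mathbf 1\rangle^2/N\le2\sigma$. For $\sigma\le\delta/8$ it therefore satisfies $|\|\Pi u\|^2-R|\le\delta/2$, with the same failure probability. Take a union bound over all supports $S$ and over a $1/4$-net, of size at most $9^{|S|}$, of each unit sphere. For small $\sigma$ this gives $\|\Pi_{SS}-RI\|\le\delta$ for all these $S$, which is (i).

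Let $G$ be the $N\times m$ matrix of Gaussian generators. Then $\Pi\succeq GG^\top/\|G\|^2$. The singular values of an $n_1\times n_2$ standard Gaussian matrix, $n_1\ge n_2$, lie within $\sqrt{n_2}+y$ of $\sqrt{n_1}$ except with probability $2e^{-y^2/2}$ (Vershynin 2012, Corollary 5.35). Also $|D|\le(p+R)N/2$ except with probability $e^{-\Omega(N)}$. Applying the singular value bound to $G$ and to its rows in $D$ gives $\Pi_{DD}\succeq\Omega(1)I$, except with probability $e^{-\Omega(N)}$ over $(G,U)$. Markov's inequality gives (ii). ∎

Fix such a $V$.

**Privacy.** Let $|S|\le s\le\sigma N$, $i\notin S$ and $S'=S\cup\{i\}$. By (i), every nonzero $v\in V$ satisfies
$$\frac{v_i^2}{\|v_{S^c}\|^2}\le\frac{\|v_{S'}\|^2}{\|v\|^2}\le\lambda.$$

**Lemma 4.** *The smallest eigenvalue of $\bar P$ on $V$ is at least $1-p/R_--o(1)$.*

*Proof.* Fix a unit vector $e\in V$ and an integer $k$. We construct a random vector with mean $e$ that is close to $V_U$.

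Let $\chi_j=\sqrt{p/q}$ for $j\in U$, and $\chi_j=-\sqrt{q/p}$ otherwise. The products $\chi_S=\prod_{j\in S}\chi_j$ are orthonormal. Set $u^\emptyset=e$. For $1\le|S|\le k$, let $u^S$ be the shortest vector in $V$ with
$$u^S_j=\sqrt{p/q}\;u_j^{S\setminus\{j\}}\quad\text{for all }j\in S.$$
By (i), this vector exists for large $N$, and $\|u^S\|^2=(u^S_S)^\top\Pi_{SS}^{-1}u^S_S\le\|u^S_S\|^2/R_-$.

Put $b_l=\sum_{|S|=l}\|u^S_{S^c}\|^2$. Then $b_0=1$ and $\sum_{|S|=l+1}\|u^S_S\|^2=(p/q)b_l$. By induction,
$$b_l\le y^l,\qquad\text{where }y=\frac{p(1-R_-)}{qR_-}<1.$$
The vector $v=\sum_{|S|\le k}\chi_Su^S$ lies in $V$ and has mean $e$. Its second moment satisfies
$$\mathbb E\|v\|^2\le\Big(1+\frac pq\Big)\sum_{l\ge0}y^l=\frac1{1-p/R_-}.$$

If $j\in D$, then $1+\sqrt{p/q}\,\chi_j=0$. In $v_j$, the terms for $S$ and $S\cup\{j\}$ then cancel whenever $j\notin S$ and $|S|<k$. Only terms with $|S|=k$ and $j\notin S$ remain, so $\mathbb E\|v_D\|^2\le b_k\le y^k$.

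On the event in (ii), $\|v-P_Uv\|^2=v_D^\top\Pi_{DD}^{-1}v_D\le\|v_D\|^2/b$. For every $U$, Cauchy–Schwarz gives $\|v\|^2=O(N^k)$. Hence $\mathbb E\|v-P_Uv\|^2\le y^k/b+o(1)$, uniformly in $e$. It follows that
$$1=\mathbb E\langle P_Ue,v\rangle+\mathbb E\langle e,v-P_Uv\rangle\le\sqrt{\frac{e^\top\bar Pe}{1-p/R_-}}+\sqrt{y^k/b+o(1)}.$$
Let $N\to\infty$ and then $k\to\infty$. ∎

**Cardinality.** The weights $w=P_Uz$ satisfy $\mathbb Ew=\mathbf 1$ and $\mathbb E\|w\|^2=\mathbf 1^\top\bar P^{-1}\mathbf 1$. By Cauchy–Schwarz and Lemma 4,
$$C=\mathbb E\frac{\langle\mathbf 1,w\rangle^2}{\|w\|^2}\ge\frac{N^2}{\mathbb E\|w\|^2}\ge\Big(1-\frac p{R_-}-o(1)\Big)N.$$
For large $N$ this is at least $(1-p/\lambda-\varepsilon)N$. Enlarging $s_0$ ensures that $s_0\le\sigma N$ forces $N$ to be large enough, which completes the proof of Theorem 1. ∎

## E Guarantees of Zero-Sum Selection: Proof of Theorem 3

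We use two published facts.

- There is $\kappa_0>0$ such that every subset of $\{\pm1\}^{4k}$ with no two orthogonal vectors has at most $2^{4k}e^{-\kappa_0k}$ elements (Frankl and Rödl 1987).
- Let $H\in\{\pm1\}^{m\times n}$ be uniformly random, where $m\le n$ and $m$ is at least a large constant times $(s+1)\log n$. With probability $1-e^{-\Omega(m)}$, we have $\|H\|^2=O(n)$, and $\|Hu\|^2\ge m\|u\|^2/2$ for all $u$ with at most $s+1$ nonzero entries (Vershynin 2012, Theorems 5.39 and 5.65).

Put $n=8k$ and $m=\lfloor\kappa_0k/(2\log(4k+1))\rfloor$. Taking $k$ to be a sufficiently large constant multiple of $s\log^2s$ makes the second fact applicable. Let $T=\lfloor1/(4p)\rfloor$ and $N_0=nT$. The columns of $H$ are the labels of the $n$ batches.

**Privacy.** Every vector $v$ in the span of the selections is constant on batches, and its vector $y$ of batch values lies in $\ker H$. Given a target $i$ and a coalition $S$, let $I$ index the at most $s+1$ batches that meet $S\cup\{i\}$. Since $Hy_I=-Hy_{I^c}$,
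$$v_i^2\le\|y_I\|^2\le\frac{2\|H\|^2}m\|y_{I^c}\|^2\le\frac{O(\log n)}T\|v_{S^c}\|^2=O(p\log s)\,\|v_{S^c}\|^2.$$

**Cardinality.** Each batch is available with probability $q^T\ge3/4$. So at least $4k$ batches are available, except with probability $e^{-\Omega(k)}$. The labels of the first $4k$ of them are distributed as the columns of $H'\mathrm{diag}(\xi)$, where $H'$ is a uniform sign matrix and $\xi\in\{\pm1\}^{4k}$ is uniform and independent of $H'$.

The map $\xi\mapsto H'\xi$ has at most $(4k+1)^m\le e^{\kappa_0k/2}$ fibers. In each fiber, the vectors with no orthogonal partner in that fiber form a set to which the Frankl–Rödl bound applies. Thus, except with probability $e^{-\kappa_0k/2}$, there is a sign vector $\xi'\perp\xi$ with $H'\xi'=H'\xi$. These two vectors differ in exactly $2k$ positions, and the labels in those positions sum to $H'(\xi-\xi')/2=0$.

Averaged over $H$, a round is therefore skipped with probability $e^{-\Omega(k)}$. By Markov's inequality, some $H$ satisfies the second fact and has skipping probability at most $1/5$. Every other round uses $2kT=N_0/4$ users, so $C\ge N_0/5$.

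For a multiple $N$ of $N_0$, run this rule in each of $N/N_0$ disjoint cohorts and aggregate all selected users. The cardinalities add. The privacy bound is unchanged, because the other cohorts only increase the denominator in (1). ∎
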